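# Tight Hardness Results for Balancing a List of Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $N$ points and a list of $M=O(N)$ halfspaces in $\mathbb R^d$, we would like to color the points with $\{-1,+1\}$ so that every listed halfspace is nearly balanced. Matoušek showed that discrepancy $O(N^{1/2-1/2d})$ is always attainable [Mat95]. Charikar, Newman and Nikolov proved a matching hardness result for abstract set systems with the same shatter function [CNN11]. Their hard instances are unions of several unrelated halfspace systems, so their result does not apply to halfspaces in $\mathbb R^d$.

We show that the geometric problem is just as hard. For every fixed $d\ge2$, it is NP-hard to distinguish lists with discrepancy zero from lists with discrepancy $\Omega(N^{1/2-1/2d})$. In the plane the gap is zero versus $\Omega(N^{1/4})$. These gaps are optimal up to constant factors, and the reduction is deterministic and uses polynomially bounded integer points. We obtain the same tight gap for lists of unit balls and for set systems of VC-dimension at most $d$.

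The reduction writes an assignment periodically on a grid. All but a few directions are then balanced automatically, and a small set of additional points corrects the remaining ones.

## 1 Introduction

In the Halfspace Discrepancy problem, the input is a set $P$ of $N$ points in $\mathbb R^d$ and a list of halfspaces $H_1,\dots,H_M$. We seek a coloring $\chi:P\to\{-1,+1\}$ that minimizes $\max_j|\chi(H_j)|$, where $\chi(H)=\sum_{p\in P\cap H}\chi(p)$. As in geometric set cover, the ranges are part of the input. The dimension $d$ is a constant. For background, see [Mat10, BN26].

The worst case of this problem is well understood. Matoušek [Mat95] proved that discrepancy $O(N^{1/2-1/2d})$ can be achieved for every set system with primal shatter function $O(s^d)$, and hence for halfspaces. Constructive partial coloring [Ban10, LM15] finds such a coloring in randomized polynomial time. Alexander [Ale90] showed that the bound cannot be improved for halfspaces.

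Charikar, Newman and Nikolov [CNN11] asked whether an algorithm can do better on inputs that have a perfect coloring. For set systems with shatter function $O(s^d)$, they showed that it is NP-hard to distinguish discrepancy zero from $\Omega(N^{1/2-1/2d})$. Their proof uses halfspaces as a gadget. It divides the clauses of a set splitting instance into $c$ groups, places each group on its own grid, and takes the union of the $c$ resulting systems. An element thus has up to $c$ unrelated locations. This does no harm to the shatter function, but the union need not be realizable in $\mathbb R^d$. Concatenating coordinates realizes it in dimension about $cd$, where the gap is no longer tight. This raises a question: does the hardness belong to halfspaces, or only to their unions? In particular, if a list of halfplanes can be balanced perfectly, can we use the geometry of the plane to beat $N^{1/4}$?

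We show that, unless P = NP, we cannot.

**Theorem 1 (Main Theorem)** *Fix $d\ge2$. Given $N$ distinct points in $\mathbb Z^d$ with coordinates bounded by a polynomial in $N$, and a list of $O(N)$ halfspaces, it is NP-hard to distinguish between the cases* **(1)** *the list has discrepancy zero, and* **(2)** *the list has discrepancy $\Omega(N^{1/2-1/2d})$.*

The theorem covers every dimension in which the question is nontrivial, since on the line the discrepancy is at most one. It also strengthens the abstract result of [CNN11], because our set systems have VC-dimension at most $d$ (Section 5). It extends to unit balls and other curved ranges (Section 6).

The list is essential to the statement. If one has to balance *all* halfspaces, then discrepancy zero is impossible for distinct points. We make no claim about that variant.

We know of no earlier tight hardness result for halfspaces in a fixed dimension. Giannopoulos, Knauer, Wahlström and Werner [GKWW12] study the hardness of *evaluating* a given coloring when the dimension grows. In fixed dimension that task takes polynomial time.

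Our proof borrows from several sources. From [CNN11] we take the starting problem and the idea of amplifying a gap with a weighted form of Alexander's bound; a related robust form of that bound appears in [MN12]. One of our gadgets enforces equations along three directions, as in the NP-hardness of discrete tomography [GGP99]. The new step is a periodic encoding, which lets one grid in $\mathbb R^d$ amplify the gap while every listed halfspace remains exactly balanced.

## 2 Preliminaries

We write points of $\mathbb R^d$ as $(x,y)\in\mathbb R^r\times\mathbb R$, where $r=d-1$. A *lower halfspace* is a set $\{(x,y):y\le\alpha\cdot x+\beta\}$. For a function $g$ on a finite point set, $g(H)$ is the sum of $g$ over the points in $H$. Implicit constants may depend on $d$.

Let $A$ be the $M\times N$ incidence matrix of a list, in which repetitions are allowed. As in [CNN11], put

$$D_\infty(A)=\min_{\chi\in\{-1,1\}^N}\|A\chi\|_\infty,\qquad D_2^2(A)=\min_{\chi\in\{-1,1\}^N}\|A\chi\|_2^2 .$$

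Since $D_\infty(A)^2\ge D_2^2(A)/M$, the Main Theorem is a consequence of the following stronger statement.

**Theorem 2** *Fix $d\ge2$. Given $N$ distinct points in $\mathbb Z^d$ with polynomially bounded coordinates and a list of $M=O(N)$ lower halfspaces, it is NP-hard to distinguish between the cases* **(1)** $D_2^2(A)=0$, *and* **(2)** $D_2^2(A)=\Omega(N^{2-1/d})$.

### 2.1 Overview

Our point set has two parts. A small set of *control points* holds the clauses. These points come in large groups, and a coloring of low discrepancy must nearly satisfy prescribed linear equations between the average colors of the groups. An average can be any number in $[-1,1]$, so this part only certifies a fractional solution $\lambda$.

The second part is a grid, which forces $\lambda$ to be nearly integral. We repeat $\lambda$ periodically over the grid, and use halfspaces to compare the actual coloring with this fractional coloring. If $\lambda$ is far from integral, the two differ at a constant fraction of the points. An Alexander-type bound then yields a halfspace with large discrepancy.

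To make this comparison, a halfspace must contain control points that cancel its fractional sum on the grid. We cannot afford separate control points for each halfspace. However, periodicity makes the fractional sum constant outside a few *resonant* directions, and in these directions only a few linear forms in $\lambda$ occur. Section 3 establishes these properties of the grid. Section 4 constructs the control points and proves Theorem 2.

### 2.2 Max-2-2-Set-Splitting

An instance consists of variables $V=\{0,\dots,n-1\}$ and clauses, each a set of four variables. An assignment $z\in\{-1,1\}^V$ *splits* a clause $C$ if $\sum_{u\in C}z_u=0$. We use the following result [Gur03, CGW05] (see [CNN11, Section 2.2]). There are constants $\phi>0$ and $\kappa$ such that, for instances in which every variable occurs in between $1$ and $\kappa$ clauses, it is NP-hard to distinguish two cases:

- The instance is *splittable*: some assignment splits every clause.
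- The instance is *unsplittable*: every assignment leaves at least a $\phi$ fraction of the clauses unsplit.

By taking two disjoint copies and using opposite assignments on them, we may assume that a splittable instance has a splitting assignment with $\sum_uz_u=0$. Let $m$ be the least power of $3$ with $m\ge n$. We assume throughout that $m$ is larger than a suitable constant.

**Lemma 1** *Let $\gamma=\phi/(48\kappa)$. Suppose the instance is unsplittable, and $\lambda\in[-1,1]^V$ satisfies $|\sum_{u\in C}\lambda_u|\le1$ for every clause $C$. Then $\sum_u(1-|\lambda_u|)^2\ge\gamma m$.*

**Proof:** Round each $\lambda_u$ to a nearest $z_u\in\{-1,1\}$. There are at least $n/4$ clauses, so $z$ leaves at least $\phi n/4$ unsplit. For such a clause, $|\sum_{u\in C}z_u|\ge2$. Hence $\sum_{u\in C}(1-|\lambda_u|)\ge1$, and so $\sum_{u\in C}(1-|\lambda_u|)^2\ge1/4$. Summing over these clauses counts each variable at most $\kappa$ times, and $n\ge m/3$. □

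### 2.3 Spectral Sparsification

To shorten our list of halfspaces, we use a theorem of Batson, Spielman and Srivastava [BSS12].

**Fact 1** *There is an absolute constant $C_0$ with the following property. Given $v_1,\dots,v_{M_0}\in\mathbb Z^{q}$, one can find in deterministic polynomial time weights $s_j\ge0$, of which $O(q)$ are nonzero, such that for all $f\in\mathbb R^q$,*

$$\sum_j\langle v_j,f\rangle^2\le\sum_js_j\langle v_j,f\rangle^2\le C_0\sum_j\langle v_j,f\rangle^2 .$$

## 3 Periodic Colorings of a Grid

Let $K$ be a positive integer constant, to be fixed at the end of this section. Put

$$Q=m^{12},\qquad L=KQ,\qquad \ell=2rL,\qquad w=Q^r/m .$$

The *grid* is the set

$$G=\bigl\{(i,\;Qj+\sigma Q/3)\;:\;i\in\{0,\dots,Q-1\}^r,\ 0\le j<7\ell,\ \sigma\in\{0,1\}\bigr\}\subset\mathbb Z^d .$$

It has $|G|=14\ell Q^r=\Theta(Q^d)$ points. The points with a given $i$ form a *column*, whose *label* is $u=i_1\bmod m$. For $\lambda\in[-1,1]^V$, define $\lambda^*:G\to[-1,1]$ by giving a point with label $u\in V$ the value $(-1)^\sigma\lambda_u$. Points whose label is outside $V$ get the value zero. Every column has sum zero under $\lambda^*$.

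A *test* is a pair $(a,b)$ with slope $a\in\{1,\dots,2L-1\}^r$ and offset $b\in\{0,\dots,6\ell Q-1\}$. Its halfspace is

$$H(a,b)=\{(x,y):y\le a\cdot x+b+1/2\}.$$

In a *random test*, $b$ is uniform, each coordinate of $a$ equals $k$ with probability $(L-|k-L|)/L^2$, and all these choices are independent.

Call a slope, or a test with that slope, *resonant* if

$$ma_1\equiv a_2\equiv\dots\equiv a_r\equiv0\pmod Q .$$

The *type* of a resonant test is the pair $(a_1,S)$, where

$$S=S(a,b)=\{u\in V:(a_1u+b)\bmod Q<Q/3\}.$$

**Lemma 2** *For every test $(a,b)$ and every $\lambda\in[-1,1]^V$,*

$$\lambda^*(H(a,b))=\begin{cases}\dfrac w3\displaystyle\sum_{u\in V}\lambda_u&\text{if }a\text{ is not resonant},\\[3mm] w\displaystyle\sum_{u\in S(a,b)}\lambda_u&\text{if }a\text{ is resonant}.\end{cases}$$

**Proof:** For every column we have $0\le a\cdot i+b<7\ell Q$. A column with label $u\in V$ therefore contributes $\lambda_u$ if $(a\cdot i+b)\bmod Q<Q/3$, and zero otherwise.

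The $w$ columns with label $u$ form a coset of the subgroup $\Gamma=m\mathbb Z_Q\times\mathbb Z_Q^{r-1}$ of $\mathbb Z_Q^r$. The homomorphism $i\mapsto a\cdot i$ vanishes on $\Gamma$ exactly when $a$ is resonant. In that case $a\cdot i+b\equiv a_1u+b$ on the whole coset, which gives the second formula.

Otherwise the image of $\Gamma$ is a nontrivial subgroup of $\mathbb Z_Q$. It contains $Q/3$, because $Q$ is a power of $3$. The distribution of $a\cdot i+b$ on the coset is then invariant under adding $Q/3$, so exactly one third of these columns contribute. □

**Lemma 3** *There are $O(m^2)$ types, and a random test is resonant with probability at most $2^rm/Q^r$.*

**Proof:** In a resonant slope, $a_1$ takes fewer than $2Km$ values and each other coordinate takes fewer than $2K$. Each value has probability at most $1/(KQ)$, which gives the probability bound.

For fixed $a_1$, as $b$ goes once around $\mathbb Z_Q$, each variable enters and leaves $S(a,b)$ once. So at most $2m$ sets occur for each $a_1$. □

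We also need the tests to detect any substantial deviation from $\lambda^*$. The *core* $G_0\subset G$ consists of the points with $3\ell\le j<4\ell$ and with all coordinates of $i$ in $[4Q/9,5Q/9)$. It has $|G|/(7\cdot9^r)$ points, and all $m$ labels occur equally often in it.

**Lemma 4** *There is an absolute constant $c_0>0$ with the following property. For every $\delta\in(0,1]$ there is a $K=K(\delta,d)$ such that, for all sufficiently large $m$, the following holds. If $g:G\to[-2,2]$ satisfies $\sum_{p\in G_0}g(p)^2\ge\delta|G|$, and $c_a$ are any numbers with $|c_a|\le|G|$, then for a random test*

$$\mathbb E\bigl[(g(H(a,b))-c_a)^2\bigr]\ge c_0\delta Q^r .$$

This is a version of Alexander's bound for our restricted family of halfspaces. We prove it in Appendix A. From now on, let $\delta=\gamma/(7\cdot9^r)$ and $K=K(\delta,d)$.

## 4 Proof of Theorem 2

The point set $P$ consists of the points of $G$ with label in $V$, together with the control points defined next. For now we let control points coincide and have rational coordinates. We remove both features in Section 4.4.

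### 4.1 The Control Points

All control points lie in the plane $x_2=\dots=x_r=0$, in which we use coordinates $(x_1,y)$. Create one *row* for each type and one for each clause. Number the rows $1,\dots,R$, where $R=O(m^2)$ by Lemma 3. If row $k$ belongs to a type $(a_1,S)$, put $\alpha_k=a_1$ and $S_k=S$. If it belongs to a clause $C$, put $\alpha_k=1$ and $S_k=C$. Let

$$W=Q^3,\qquad X=Q^6,\qquad\tau=1/(8R),\qquad y_k=\alpha_kX+kW .$$

Any two of the heights $y_k$ differ by at least $W$.

Each row contains some *sites*. A site $s$ has an integer position and consists of two groups $P_s^+$ and $P_s^-$ of coinciding points. There are two kinds of sites.

1. For each $u\in S_k$, there is a site $(k,u)$ with position $(X+1+u,\,y_k)$ and with $w$ points in each group. Let $k_1<\dots<k_q$ be the rows whose sets contain $u$. Place
$$P^+_{k_t,u}\ \text{ at }\ (X+1+u+t\tau,\;y_{k_t}),\qquad P^-_{k_t,u}\ \text{ at }\ (X+1+u+(t+1)\tau,\;y_{k_t}+1/4),$$
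where $t+1$ is read as $1$ when $t=q$.

2. If row $k$ belongs to a type, it also has an *output site* $(k,*)$ with position $(X,y_k)$ and with $w|S_k|$ points in each group. Place $P^+_{k,*}$ at $(X,y_k)$ and $P^-_{k,*}$ at $(X,y_k+1/4)$.

There are at most $2Rm$ sites and $O(Rmw)=O(m^2Q^r)=o(Q^d)$ control points. At least a third of $G$ belongs to $P$, so $N=|P|=\Theta(Q^d)$.

### 4.2 The Halfspaces

The *control halfspaces* come in parallel pairs, and each pair isolates some control points in the slab between its boundaries.

- **Diagonal pairs.** For each site $s$, let $n_s$ be the sum of the two coordinates of its position, and take $\{x_1+y\le n_s\pm1/2\}$. The integers $n_s$ are distinct, and both groups of $s$ satisfy $n_s\le x_1+y\le n_s+3/8$. So the slab contains exactly $P_s^+\cup P_s^-$.
- **Vertical pairs.** For each $u$ and each $t\le q$ as above, take $\{x_1\le X+1+u+(t\pm1/2)\tau\}$. The slab contains exactly $P^+_{k_t,u}\cup P^-_{k_{t-1},u}$, where $k_0=k_q$.
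- **Horizontal pairs.** For each row $k$, take $\{y\le y_k\pm1/8\}$. The slab contains exactly the groups $P^+_s$ of row $k$.

There are $O(m^3)$ control halfspaces, and each contains all of $G$. On $P$, a halfspace $\{x_1\le\beta\}$ from a vertical pair agrees with $\{y\le Q^9(\beta-x_1)\}$, and we replace it with the latter. All control halfspaces are then lower halfspaces.

Next we adjust the tests so that each resonant one picks up the output of its row.

**Lemma 5** *For each test $(a,b)$ we can compute a lower halfspace $\tilde H(a,b)$ that agrees with $H(a,b)$ on $G$ and has the following properties.*

1. *If $a$ is not resonant, the control points in $\tilde H(a,b)$ form a union of complete sites, and this union depends only on $a$.*
2. *If $a$ is resonant and $k$ is the row of the type of $(a,b)$, the control points in $\tilde H(a,b)$ are $P^+_{k,*}$ together with a union of complete sites.*

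**Proof:** All control points satisfy $X\le x_1\le X+m+1$.

If $a$ is not resonant, let $\tilde H(a,b)=H(a,b)$. Over this interval of $x_1$, the height of the boundary lies in $[a_1X,\;a_1X+W/2]$, since $b=O(Q^2)$ and $a_1=O(Q)$. So the halfspace contains the rows with $\alpha_k<a_1$ and misses all other rows.

If $a$ is resonant, let

$$\tilde H(a,b)=\{y\le a\cdot x+\theta x_1+b+1/2\},\qquad\theta=\frac{kW-b-3/8}{X}.$$

We have $0<\theta\le R/Q^3\le1/(4Q)$. Over $G$ the boundary therefore rises by at most $1/4$, and it passes no grid point.

At $x_1=X$ the boundary has height $y_k+1/8$, so it separates $P^+_{k,*}$ from $P^-_{k,*}$. For $X+1\le x_1\le X+m+1$ its height lies in $[y_k+1,\;y_k+W/2]$. Hence the halfspace contains the other sites of row $k$ and all rows below it, and misses all rows above it. □

Let $\mu$ be the following distribution on halfspaces. With probability $1/2$, choose a uniformly random control halfspace. Otherwise choose $\tilde H(a,b)$ for a random test.

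### 4.3 Splittable and Unsplittable Instances

**Lemma 6** *If the instance is splittable, some coloring has $\chi(H)=0$ for every $H$ in the support of $\mu$.*

**Proof:** Let $z$ split every clause and satisfy $\sum_uz_u=0$. Color the grid points by $z^*$. Color $P^+_{k,u}$ with $z_u$ and $P^-_{k,u}$ with $-z_u$. In $P^+_{k,*}$, give $w$ points the color $-z_u$ for each $u\in S_k$, and color $P^-_{k,*}$ oppositely.

The grid has sum zero, as does every site and every vertical slab. Every horizontal slab also has sum zero: for a clause because it is split, and for a type by the choice of colors on $P^+_{k,*}$. A control halfspace meets $P$ in a disjoint union of such sets, so it is balanced.

By Lemmas 2 and 5, a non-resonant test has sum $\frac w3\sum_uz_u=0$. A resonant test with row $k$ has sum $w\sum_{u\in S_k}z_u+\chi(P^+_{k,*})=0$. □

**Lemma 7** *If the instance is unsplittable, every coloring has $\mathbb E_{H\sim\mu}[\chi(H)^2]=\Omega(Q^r)$.*

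**Proof:** Let $T=m^{3/2}Q^{r/2}$. If some control halfspace has $|\chi(H)|>T$, we are done, because that halfspace has probability $\Omega(m^{-3})$. So assume there is none. Then each slab of Section 4.2 has sum at most $2T$ in absolute value.

We first extract a fractional solution. For a variable $u$ with rows $k_1<\dots<k_q$, put

$$\lambda_u=\chi(P^+_{k_1,u})/w\in[-1,1].$$

One diagonal and one vertical slab give $|\chi(P^+_{k_t,u})-\chi(P^+_{k_{t-1},u})|\le4T$. It follows that

$$|\chi(P^+_{k,u})-w\lambda_u|\le4RT\qquad\text{for every site }(k,u).\tag{1}$$

Combine (1) with the horizontal slab of each row. For a clause $C$ we obtain

$$\Bigl|\sum_{u\in C}\lambda_u\Bigr|\le\frac{18RT}{w}=O\bigl(m^{9/2}Q^{-r/2}\bigr)\le1,\tag{2}$$

since $Q^{r/2}\ge m^6$. For the row $k$ of a type we obtain

$$\Bigl|\chi(P^+_{k,*})+w\sum_{u\in S_k}\lambda_u\Bigr|\le6RmT.\tag{3}$$

Now let $g=\chi-\lambda^*$ on $P\cap G$, and let $g=0$ on the rest of $G$. At a point with label $u\in V$ we have $1-|\lambda_u|\le|g|\le2$. By (2) and Lemma 1,

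$$\sum_{p\in G_0}g(p)^2\ge\frac{|G_0|}m\sum_{u\in V}(1-|\lambda_u|)^2\ge\gamma|G_0|=\delta|G| .$$

So Lemma 4 applies to $g$.

It remains to compare $\chi(\tilde H(a,b))$ with $g(H(a,b))$. If $a$ is not resonant, Lemmas 2 and 5 give

$$\chi(\tilde H(a,b))=g(H(a,b))-c_a,$$

where $-c_a$ is $\frac w3\sum_u\lambda_u$ plus the sum of $\chi$ over a set of control points depending only on $a$. In particular, $|c_a|\le|G|$.

If $a$ is resonant, put $c_a=0$. The complete sites in $\tilde H(a,b)$ contribute at most $2Rm\cdot2T$ in absolute value. So Lemmas 2 and 5, together with (3), give

$$|\chi(\tilde H(a,b))-g(H(a,b))|\le10RmT .$$

This error occurs with probability at most $2^rm/Q^r$. The triangle inequality and Lemma 4 now yield

$$\mathbb E\bigl[\chi(\tilde H(a,b))^2\bigr]^{1/2}\ \ge\ \sqrt{c_0\delta}\,Q^{r/2}-10RmT\sqrt{2^rm/Q^r}\ =\ \sqrt{c_0\delta}\,Q^{r/2}-O(m^5).$$

As $Q^{r/2}\ge m^6$, the right-hand side is $\Omega(Q^{r/2})$. □

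### 4.4 The Final Instance

The probabilities in $\mu$ have a polynomially bounded common denominator. So $\mu$ is the uniform distribution on a list $H_1,\dots,H_{M_0}$ of polynomial length, with repetitions. Let $v_j\in\{0,1\}^{N+1}$ be the indicator vector of $H_j\cap P$ followed by a $1$, and apply Fact 1. The final list contains $\lceil Ns_j/M_0\rceil$ copies of $H_j$.

Taking $f=(0,\dots,0,1)$ in Fact 1 shows that $\sum_js_j\le C_0M_0$. Only $O(N)$ weights are nonzero, so the final list has length $O(N)$.

If the instance is splittable, then $D_2^2(A)=0$ by Lemma 6. If it is unsplittable, take $f=(\chi,0)$ for any coloring $\chi$. Lemma 7 gives

$$\|A\chi\|_2^2\ \ge\ \frac N{M_0}\sum_js_j\chi(H_j)^2\ \ge\ N\,\mathbb E_{H\sim\mu}[\chi(H)^2]\ =\ \Omega(NQ^r)\ =\ \Omega(N^{2-1/d}).$$

Finally, we separate the coinciding points. By construction, every point has vertical distance at least $1/8$ from the boundary of every listed halfspace. Move the $t$-th point of each group upward by $t/(9N)$, and then scale the whole configuration by $72RN$. This leaves $A$ unchanged and produces distinct integer points with polynomially bounded coordinates. All steps take deterministic polynomial time, and Theorem 2 is proved. □

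For use in Section 6, note that the final halfspaces have polynomially bounded rational coefficients, and every point has vertical distance at least $1$ from every boundary.

## 5 Set Systems with Bounded VC-Dimension

A set system of VC-dimension at most $d$ has shatter function $O(s^d)$, so Matoušek's bound applies to it. The converse implication fails, and the union in [CNN11] is only shown to preserve the shatter function. Our instances have the stronger property.

**Theorem 3** *Fix $d\ge2$. Given a system of $O(N)$ sets on $N$ elements such that both the system and its dual have VC-dimension at most $d$, it is NP-hard to distinguish between the cases* **(1)** $D_\infty(A)=0$, *and* **(2)** $D_\infty(A)=\Omega(N^{1/2-1/2d})$.

**Proof:** By Theorem 2, it suffices to recall why lower halfspaces have these properties. Given $d+1$ points $(x^{(k)},y^{(k)})$, there are coefficients $c_k$, not all zero, with $\sum_kc_k=0$ and $\sum_kc_kx^{(k)}=0$. Changing their signs if necessary, assume that $\sum_kc_ky^{(k)}\ge0$. If $\{y\le\alpha\cdot x+\beta\}$ contained exactly the points with $c_k>0$, we would have

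$$\sum_kc_ky^{(k)}=\sum_kc_k\bigl(y^{(k)}-\alpha\cdot x^{(k)}-\beta\bigr)<0,$$

a contradiction. So no $d+1$ points are shattered.

The inequality $y\le\alpha\cdot x+\beta$ is equivalent to $-\beta\le x\cdot\alpha-y$. Hence the dual system is also given by points and lower halfspaces in $\mathbb R^d$. □

## 6 Other Families of Ranges

The result transfers to ranges that look like halfspaces at a small scale. Let $f(x,a)$ be a fixed $C^3$ function on a neighborhood of the origin in $\mathbb R^r\times\mathbb R^r$. Suppose that $f$ can be evaluated at rational arguments, with additive error $\varepsilon$, in time polynomial in the input length and $1/\varepsilon$. Suppose also that the matrix $\Phi=(\partial^2f/\partial x_i\partial a_j)(0,0)$ is rational and invertible. An *$f$-range* is a set $\{(x,y):y\le f(x,a)+b\}$, specified by $(a,b)$.

**Theorem 4** *Fix $d\ge2$ and a function $f$ as above. Given $N$ distinct rational points in $\mathbb R^d$ and a list of $O(N)$ $f$-ranges, it is NP-hard to distinguish between the cases* **(1)** $D_\infty(A)=0$, *and* **(2)** $D_\infty(A)=\Omega(N^{1/2-1/2d})$. *The same holds for lists of unit balls.*

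**Proof:** Start from an instance of Section 4.4, with all coordinates and coefficients bounded by $\rho=N^{O(1)}$. For a small rational $\varepsilon>0$, map each point $(x,y)$ to

$$(x',y')=(\varepsilon x,\;f(\varepsilon x,0)+\varepsilon^2y).$$

Map each halfspace $\{y\le\alpha\cdot x+\beta\}$ to the $f$-range with

$$a=\varepsilon\Phi^{-1}\alpha,\qquad b=f(0,0)-f(0,a)+\varepsilon^2\beta .$$

By Taylor's theorem,

$$f(x',a)+b-y'=\varepsilon^2(\alpha\cdot x+\beta-y)+O(\varepsilon^3\rho^3).$$

We know that $|\alpha\cdot x+\beta-y|\ge1$. If $\varepsilon$ is a small enough constant times $\rho^{-3}$, the error term is at most $\varepsilon^2/4$. We may then round $y'$ and $b$ to rationals within $\varepsilon^2/8$. The points remain distinct, and the incidence matrix is unchanged.

For unit balls, take $f(x,a)=\sqrt{1-\|x-a\|^2}$, so that $\Phi$ is the identity. The new points lie near $(0,1)$ and the parameters $(a,b)$ lie near the origin. In this region, the $f$-range agrees with the unit ball centered at $(a,b)$. □

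Unit balls in $\mathbb R^d$ have primal shatter function $O(s^d)$, as do $f$-ranges for semialgebraic $f$ (see [Mat10]). For these families, Theorem 4 is therefore tight up to a constant factor.

## A An Alexander Lower Bound for the Tests

We prove Lemma 4. The bounds of [Ale90, CMS95] average over all halfspaces. We may use only integer slopes, and only boundaries that cross every column. We therefore use the Fourier method (see [BC87]), with a near-orthogonality argument in the style of Ingham [Ing36].

Write $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, and let $\omega(a)$ be the probability of the slope $a$. Fix a real, even Schwartz function $\psi$ whose Fourier transform takes values in $[0,1]$, equals $1$ for $1/2\le|\xi|\le3/2$, and vanishes unless $1/3\le|\xi|\le5/3$.

For $p=(i,y)\in G$, let $h_a(p)=(y-a\cdot i)/Q$. For real functions $g,g'$ on $G$, define

$$F^g_a(t)=\sum_{p\in G}g(p)\,\psi(h_a(p)-t),\qquad B(g,g')=\sum_a\omega(a)\int_{\mathbb R}F^g_a(t)F_a^{g'}(t)\,dt .$$

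Let $g$ be as in the lemma, and let $g'$ equal $g$ on the core and zero elsewhere. With $\|\cdot\|$ denoting the Euclidean norm, we have

$$\|g'\|^2\ge\delta|G|,\qquad\|g\|\le2\delta^{-1/2}\|g'\| .$$

We first show that $B(g,g')$ is large, and then bound it in terms of the tests.

Let $g_i$ be the restriction of $g$ to column $i$, and put $\hat g_i(\xi)=\sum_yg(i,y)\,e(-\xi y/Q)$. Plancherel's theorem gives

$$B(g,g')=\int\hat\psi(\xi)^2\sum_{i,i'}\hat g_i(\xi)\,\overline{\hat g'_{i'}(\xi)}\;\hat\omega\Bigl(\frac{\xi(i-i')}Q\Bigr)\,d\xi,\tag{4}$$

where $\hat\omega(\theta)=\sum_a\omega(a)e(a\cdot\theta)$. Separating the points with $\sigma=0$ and $\sigma=1$, we can write

$$\hat g_i(\xi)=f_0(\xi)+e(-\xi/3)f_1(\xi),$$

where $f_0,f_1$ have period one and $\int_0^1(|f_0|^2+|f_1|^2)=\|g_i\|^2$. In particular,

$$\int\hat\psi^2|\hat g_i|^2\le\int_{-2}^2|\hat g_i|^2\le8\|g_i\|^2.\tag{5}$$

The same holds for $g'$.

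**Terms with $i\ne i'$.** The function $|\hat\omega|$ is a product of $r$ factors, one for each coordinate, of the form

$$\Bigl(\frac{\sin\pi L\theta}{L\sin\pi\theta}\Bigr)^2\le\min\Bigl\{1,\ \frac1{(2L\operatorname{dist}(\theta,\mathbb Z))^2}\Bigr\}.$$

Only columns $i'$ that meet the core contribute to (4). For these, every coordinate $\nu$ of $i-i'$ satisfies $|\nu|\le5Q/9$. On the support of $\hat\psi$, the number $\theta=\xi\nu/Q$ thus satisfies $|\nu|/(3Q)\le|\theta|\le25/27$. Therefore

$$\operatorname{dist}(\theta,\mathbb Z)\ge\frac2{25}|\theta|\ge\frac{2|\nu|}{75Q}.$$

For $\nu\ne0$ the corresponding factor is at most $361/(K\nu)^2$, and these bounds sum to at most $1200/K^2$. So for each such $\xi$, the off-diagonal entries $|\hat\omega(\xi(i-i')/Q)|$ have row and column sums at most

$$\eta=(1+1200/K^2)^r-1 .$$

Choose $K$ so that $\eta\le\sqrt\delta/64$. By Schur's test, Cauchy–Schwarz and (5), the terms with $i\ne i'$ contribute to (4) at most

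$$8\eta\|g\|\|g'\|\le\|g'\|^2/4$$

in absolute value. The same argument, applied to the pair $(g',g')$ with the diagonal included, gives

$$B(g',g')\le8(1+\eta)\|g'\|^2\le9\|g'\|^2.\tag{6}$$

**Terms with $i=i'$.** Fix a column that meets the core, and write $g_i=g'_i+(g_i-g'_i)$. The contribution of $g_i-g_i'$ is

$$\sum_{y,y'}(g-g')(i,y)\,g'(i,y')\,(\psi*\psi)\Bigl(\frac{y-y'}Q\Bigr).$$

Here $y'/Q$ lies in $[3\ell,4\ell)$ and $y/Q$ lies outside this interval. There are two points per unit interval and $\psi*\psi$ decays rapidly, so this sum is $O(1)$.

For the contribution of $g'_i$, write $\hat g_i'=f_0+e(-\xi/3)f_1$ as above. Since $e(1/3)+e(-1/3)=-1$, for every $\theta$ we have

$$|\hat g'_i(\theta+1)|^2+|\hat g'_i(\theta-1)|^2\ \ge\ 2|f_0(\theta)|^2+2|f_1(\theta)|^2-2|f_0(\theta)f_1(\theta)|\ \ge\ |f_0(\theta)|^2+|f_1(\theta)|^2 .$$

Integrating over $|\theta|\le1/2$, where $\hat\psi(\theta\pm1)=1$, gives $\int\hat\psi^2|\hat g'_i|^2\ge\|g'_i\|^2$.

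Adding up all terms of (4), and using $Q^r=o(|G|)$, we conclude that

$$B(g,g')\ge\tfrac34\|g'\|^2-O(Q^r)=\bigl(\tfrac34-o(1)\bigr)\|g'\|^2.\tag{7}$$

**Passing to the tests.** Every core point satisfies $2\ell<h_a(p)<4\ell$. Let $J=[\ell,5\ell]$. Since $\ell\ge Q$, $|G|=O(Q^d)$, and $\psi$ decays faster than any power, the values $t\notin J$ contribute $o(1)$ to $B(g,g')$. For large $m$, the values $t\in J$ therefore contribute at least $\|g'\|^2/2$ by (7). Cauchy–Schwarz and (6) give

$$\sum_a\omega(a)\int_JF_a^g(t)^2\,dt\ \ge\ \frac{\|g'\|^2}{36}\ \ge\ \frac{14\,\delta\,\ell\,Q^r}{36}.\tag{8}$$

Define

$$E_a(s)=\sum_{p:\,h_a(p)\le s}g(p)-c_a .$$

For $s\in[0,6\ell)$, this equals $g(H(a,b))-c_a$ for the test with $b=\lfloor Qs\rfloor$. Because $\int\psi'=0$, we have

$$F_a^g(t)=-\int_{\mathbb R}\psi'(s-t)\,E_a(s)\,ds .$$

Also $|E_a|\le3|G|$. So for $t\in J$, the values $s\notin[0,6\ell)$ contribute $O(1/Q)$, again by rapid decay. Young's inequality, applied to the remaining part, gives

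$$\int_JF^g_a(t)^2\,dt\ \le\ 2\|\psi'\|_1^2\int_0^{6\ell}E_a(s)^2\,ds+O(1)\ =\ 12\ell\,\|\psi'\|_1^2\;\mathbb E_b\bigl[(g(H(a,b))-c_a)^2\bigr]+O(1).$$

Averaging over $a$ and comparing with (8) proves Lemma 4 with $c_0=1/(40\|\psi'\|_1^2)$. □
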